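# How Many Iterations Does Decentralized Learning Model Predictive Control Need? A Count by the Garside Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized learning model predictive control avoids communication by confining each vehicle to a time-varying convex cell built around the previous execution of the task. We ask how many executions are needed before a given deadline can be met. In the plane, the answer is governed by two integers $\kappa^+,\kappa^-$, read from the Garside normal forms of the braid that a generic initial demonstration has yet to trace after the deadline. At least $\max(\kappa^+,\kappa^-)$ iterations are needed, whatever the dynamics, the controllers and the cells. Conversely, $\max(\kappa^++\kappa^-+1,4)$ iterations suffice for sufficiently small vehicles that have no dynamic constraints and follow references from the coordinator. For large fleets and large $\kappa^++\kappa^-$, this upper bound is asymptotically tight for almost all braids. In the same idealized model, the constraints of sequential convex programming require $2\max(\kappa^+,\kappa^-)$ iterations, up to an additive constant. For conservative one-at-a-time demonstrations, a speed limit costs only four more iterations and a bounded delay. For $M$ uniformly random tasks demonstrated one at a time along straight lines, halving the length of the queue takes $\Omega(M)$ iterations with high probability, however small the vehicles are.

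## I. Introduction

This paper concerns the number of task executions consumed by decentralized Learning Model Predictive Control (LMPC). In the scheme of Zhu, Stürz, Rosolia and Borrelli [1], which builds on [2], a coordinator separates the stored trajectories of the vehicles by time-varying hyperplanes. Each vehicle then improves its own trajectory on its side of them, without communicating. The completion time never increases, and in the three-vehicle experiment of [1] it falls from 296 to 50 steps in six iterations. The theory does not say how many iterations a larger fleet would need. This matters because an iteration is a physical execution of the task. The same question arises for Sequential Convex Programming (SCP) [3], which linearizes the collision constraints about the previous iterate.

Braids are an established description of planar multi-robot motion. They are used as specifications to be executed in [4], [5]. In [6] they serve to generate distinct initial guesses, since local optimization preserves the braid. These works concern which braid is obtained and how to execute it. We know of no earlier result that relates the braid to the number of convexification steps.

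Several of our tools come from other areas. Braids whose strands lie in separate layers were characterized by Dehornoy [7] and by Digne and Gobet [8], who call them Mikado braids. The layering of disjoint convex sets is due to Guibas and Yao [9]. Wiest [10] reads the Garside length from the winding of a curve diagram, and realizes simple braids by rotations and axis-parallel moves. Our construction uses the discretized braid diagrams of Ghrist, van den Berg and Vandervorst [11]. Steps along parallel lines, and lower bounds from winding, also occur in the morphing of planar drawings [12].

We make three contributions.

1. We bound the number of iterations from both sides by quantities that can be computed from a generic demonstration in polynomial time (Theorem 1). Up to an additive constant, the bounds agree within a factor of two. They agree within an additive constant for SCP constraints and for braids that twist in one direction only.
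2. We show that the upper bound is asymptotically tight for almost all braids (Theorem 2).
3. For staggered demonstrations like that of [1], we give an upper bound under a speed limit when the demonstration is conservative (Theorem 3), and a linear lower bound for random tasks (Theorem 4).

The lower bounds apply to the algorithm of [1] itself. The upper bounds describe what the hyperplanes permit. They require small vehicles and references supplied by the coordinator, and they may move a vehicle that has already reached its goal.

## II. Preliminaries

### A. System Description

There are $M\ge2$ vehicles in the plane. A *configuration* is a tuple $z=(z_1,\dots,z_M)$ of distinct points, and $z_{ij}=z_i-z_j$. A *plan* is a Lipschitz path of configurations $x(t)$, $t\ge0$, that starts at $x_S$ and eventually stays at $x_F$. Its cost $T(x)$ is the time from which it stays at $x_F$. The demonstration is a plan $x^0$.

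The vehicles are discs of radius $r$. By compactness, every plan is collision-free when $r$ is small enough.

### B. Braids

A configuration is *regular* if its first coordinates are distinct. A path between regular configurations spells a braid as follows. When the vehicles in places $k$ and $k+1$ from the left exchange order, write $\sigma_k$ if the left one passes below, and $\sigma_k^{-1}$ otherwise. The braid is invariant under homotopies that keep the endpoints regular.

A braid is *positive* if it is a product of the $\sigma_k$. It is *simple* if, in addition, no two strands cross twice. A counterclockwise half-turn of the plane spells the simple braid $\Delta$, and $\Delta\sigma_k=\sigma_{M-k}\Delta$. For integers $a\le b$, let

$$B[a,b]=\{\beta:\ \Delta^{-a}\beta\text{ and }\beta^{-1}\Delta^{b}\text{ are positive}\}.$$

We use the following standard facts [13], [14, Ch. 9].

- **(B1)** $B[a,b]\,B[c,d]\subseteq B[a+c,b+d]$. The set $B[0,\ell]$ consists of the products of $\ell$ simple braids, trivial factors allowed. Two positive words for the same braid are connected through positive words by the braid relations.
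- **(B2)** Simple braids correspond bijectively to permutations. For simple $s$, the braid $\sigma_k^{-1}s$ is positive if and only if the strands starting in places $k,k+1$ cross. The braid $\sigma_ks$ is simple if and only if they do not. The symmetric statements hold at the other end.
- **(B3)** A *slide* moves a generator from the front of a simple factor to the end of the preceding factor, provided that factor stays simple. Each $\beta\in B[0,\ell]$ has exactly one factorization into $\ell$ simple braids that admits no slide, its *normal form*. If $\sigma_k^{-1}\beta$ is positive, the first factor of the normal form can be written starting with $\sigma_k$.

Sliding terminates. Hence any two factorizations of $\beta$ into $\ell$ simple braids are connected by slides and reversed slides.

## III. Problem Formulation

### A. Runs and Iteration Counts

A *move* is a pair $(z,z')$ of configurations, traversed along the straight path between them. It is

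- *separated* if the $M$ segments from $z_i$ to $z_i'$ are pairwise disjoint;
- *acute* if $\langle z_{ij},z_{ij}'\rangle>0$ for all $i\ne j$.

Both conditions are open, and both make the straight path collision-free. A *chain* is a sequence of consecutive moves.

A *separated run* is a sequence of plans $x^0,x^1,\dots$ in which $(x^{q-1}(t),x^q(t))$ is separated for all $q$ and $t$. Acute runs are defined in the same way. For a deadline $\tau>0$, let

$$Q(\tau)=\min\{q:\ T(x^q)\le\tau\text{ in some separated run from }x^0\}.$$

Let $Q_{\rm ac}(\tau)$ be the corresponding minimum over acute runs.

*Remark 1.* In [1], the cell of a vehicle at time $t$ is convex and contains its safe set, which contains its position at time $t$ in the previous iteration. Distinct cells are $2r$ apart. Provided the vehicles respect their cells, also after arrival, the segments are therefore $2r$ apart at the sampling times.

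If a vehicle travels at most $d<2r$ per step, the segments of the linearly interpolated plans are at least $2r-d$ apart at all times. In [1], $d\le1$ m and $2r=1.5$ m. So that algorithm produces separated runs, whatever its horizon and safe-set windows.

*Remark 2.* The SCP constraint $\langle z_{ij}',z_{ij}/|z_{ij}|\rangle\ge2r$ about a feasible iterate makes the move acute. So does the maximum-margin rule of [1] when the safe sets are single points, since the hyperplanes are then perpendicular bisectors. Conversely, for small $r$, a finite separated run admits separating hyperplanes with margin $2r$, and a finite acute run satisfies the SCP constraints.

### B. The Twist of a Demonstration

**Assumption 1.** The configurations $x_S$ and $x_F$ are regular, and the goals have distinct second coordinates. The configuration $x^0(t)$ is regular except at finitely many *crossing times*. At each of these, exactly one pair of vehicles shares a first coordinate and exchanges order.

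This can be arranged by rotating the axes and perturbing $x^0$ slightly. We call all other times *regular*.

Let $\gamma_t$ be the braid spelled by $x^0$ on $[t,\infty)$. Define $\kappa^+(\tau)$ and $\kappa^-(\tau)$ as the least nonnegative integers such that

$$\gamma_t\in B[-\kappa^-(\tau),\kappa^+(\tau)]\quad\text{for all regular }t\ge\tau .$$

Put $\kappa=\max(\kappa^+,\kappa^-)$. Normal forms give these numbers in time polynomial in $M$ and the number of crossings [14].

### C. Decomposition into Lanes

Fix angles $0=\theta_1<\dots<\theta_{\bar n+1}$ with increments less than $\pi$. Let $p_k(z)\in\mathbb R^M$ list the first coordinates of $z$ after a counterclockwise rotation by $\theta_k$. We require each $p_k(x_F)$ to have distinct entries. A move that preserves $p_k$ takes place along parallel lines, which we call *lanes*.

For vectors $u,u'$ with distinct entries, let $s(u,u')$ be the simple braid that takes each vehicle from its rank in $u$ to its rank in $u'$. Rotating $x_F$ through the angle $\theta_n$ spells

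$$\rho_n=s\big(p_1(x_F),p_2(x_F)\big)\cdots s\big(p_{n-1}(x_F),p_n(x_F)\big).$$

We say that $n\in\{4,\dots,\bar n\}$ *suffices at* $\tau$ if $\gamma_t\rho_n\in B[0,n-1]$ for all regular $t\ge\tau$. By (B1), every larger $n\le\bar n$ then suffices as well.

## IV. Properties of the Iteration Count

We first show that one iteration can undo only a bounded amount of twist. We then construct runs that nearly attain this rate, and finally count the braids that can be undone faster.

**Proposition 1.** *In a separated or acute run, let $T(x^q)\le t$. Then the chain $x^0(t),x^1(t),\dots,x^q(t)$ is homotopic, with fixed endpoints, to $x^0$ on $[t,\infty)$.*

*Proof.* Choose $\bar T\ge t$ larger than the costs of $x^0,\dots,x^q$. The chains at the times $t'\in[t,\bar T]$ form a continuous map from a rectangle to the configuration space. The sides $t'=\bar T$ and $x^q$ are constant at $x_F$. The other two sides are the paths in the statement. ∎

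**Proposition 2.** *Suppose the vehicles move between regular configurations within pairwise disjoint compact arcs $A_i$. Suppose each arc is the graph of a continuous function of the first coordinate, a vertical segment, or a point. Then the braid lies in $B[-1,1]$.*

*Proof.* The argument combines [9] with [7], [8]. If two arcs meet a common vertical line, then by connectedness one lies below the other on every such line.

This relation is acyclic. Otherwise, take a shortest cycle and the arc in it whose right end is leftmost. Both of its neighbors in the cycle meet the vertical line through that end. They are therefore related directly, which gives a shorter cycle.

Choose distinct heights $h_i$ that respect the relation. Deforming the second coordinate of each vehicle linearly to $h_i$ creates no collision. The configurations with these heights form a convex set. So we may assume that the first coordinates move linearly from their initial values to $h$, and then linearly to their final values.

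In each leg a pair crosses at most once. In the first leg the lower vehicle ends on the left, so all crossings are negative. In the second it starts on the left, so all crossings are positive. The braid is thus $s^{-1}s'$ with $s,s'$ simple, and it lies in $B[-1,1]$. ∎

**Proposition 3.** *A chain of $q$ acute moves between regular configurations spells a braid in $B[-m,m]$, where $m=\lceil q/2\rceil$.*

*Proof.* After adding a trivial move if necessary, assume $q=2m$. Let $\beta$ be the braid of $z^0,\dots,z^q$, and let $R_\phi$ denote rotation by $\phi$. For $0\le\phi\le\pi/2$, follow the chain

$$z^0,\ R_\phi z^1,\ R_{2\phi}z^2,\ \dots,\ R_{q\phi}z^q,$$

and then rotate further until $R_{m\pi}z^q$ is reached.

The angle from $z^{k-1}_{ij}$ to $R_\phi z^k_{ij}$ lies in $(-\pi/2,\pi)$, so these paths are collision-free. At $\phi=0$ the path spells $\beta\Delta^m$. At $\phi=\pi/2$ all the angles lie in $(0,\pi)$, so every pair turns counterclockwise and every crossing is positive. Hence $\beta\Delta^m$ is positive. Rotating clockwise instead shows that $\beta\Delta^{-m}$ is the inverse of a positive braid. ∎

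**Proposition 4.** *Let Assumption 1 hold, and suppose $\bar n$ suffices at $0$. For all $t_0,\eta>0$ there is a separated run $x^0,\dots,x^{\bar n}$ such that:*

1. *all plans agree with $x^0$ on $[0,t_0]$;*
2. *the move from $x^{k-1}(t)$ to $x^k(t)$ preserves $p_k$;*
3. *$T(x^n)\le\max(\tau,t_0)+\eta$ whenever $n$ suffices at $\tau$.*

*Proof.* Put $u_1(t)=p_1(x^0(t))$. We construct piecewise linear functions $u_2(t),\dots,u_{\bar n+1}(t)$ with values in $\mathbb R^M$. Set $z^0=x^0(t)$, and define $z^k$ by

$$p_k(z^k)=u_k,\qquad p_{k+1}(z^k)=u_{k+1}.$$

The move from $z^{k-1}$ to $z^k$ preserves $p_k$. It is separated whenever $u_k$ has distinct entries, so only *ties*, meaning two equal entries, need attention. Write $s_k=s(u_k,u_{k+1})$ and $u_{k,ij}=u_{k,i}-u_{k,j}$.

*Step 1: the invariant.* We work backward in time and keep a *current length* $n\ge4$. Away from ties we maintain

$$u_k=p_k(x_F)\ \text{ for }k\ge n,\qquad s_1\cdots s_{n-1}=\gamma_t\rho_n. \tag{1}$$

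After the last crossing, take $n=4$ and $u_k=p_k(x_F)$ for all $k\ge2$. Increasing $n$ preserves (1).

A slide between $s_{k-1}$ and $s_k$, or its reverse, is performed by linearly exchanging two entries $i,j$ of $u_k$ that are adjacent in rank. Here $2\le k\le n-1$. This produces one tie. By (B2) the pair crosses in exactly one of the two factors, so

$$u_{k-1,ij}\,u_{k+1,ij}<0. \tag{2}$$

We can therefore pass between any two factorizations in (1) within any time interval free of crossings, with one tie at a time.

*Step 2: crossings.* Let $t^*$ be a crossing time. Let $\gamma$ be the value of $\gamma_t$ just after it, and $\gamma'=\sigma^{\pm1}\gamma$ the value just before it. We act in a short interval following $t^*$, of length less than $\eta$.

First increase $n$, if necessary, to the least value with $\gamma'\rho_n\in B[0,n-1]$. Let $i,j$ be the crossing pair, with $i$ the lower vehicle.

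- Suppose $\gamma'=\sigma^{-1}\gamma$. Pass to the normal form of $\gamma\rho_n$. By (B3), $s_1$ starts with $\sigma$, so the pair crosses in $s_1$. Just after $t^*$ we have $u_{1,ij}<0$, hence $u_{2,ij}>0$.
- Suppose $\gamma'=\sigma\gamma$. The normal form of $\gamma'\rho_n$ starts with $\sigma$. Delete this generator, and pass to the resulting factorization of $\gamma\rho_n$. The pair then does not cross in $s_1$. Just after $t^*$ we have $u_{1,ij}>0$, hence again $u_{2,ij}>0$.

Now hold $u_2,u_3,\dots$ fixed while $t$ decreases through $t^*$. The factor $s_1$ becomes $\sigma^{\pm1}s_1$, so (1) persists.

*Step 3: separation at ties.* At a tie in $u_k$, two vehicles $i,j$ share a lane of the $k$-th move. We claim that the move preserves their order in this lane. Use $p_{k+1}$ as a coordinate on the lane. After the move, their difference is $u_{k+1,ij}$.

For $k=1$, the difference before the move is positive, because $i$ is lower and $\sin\theta_2>0$. This agrees with $u_{2,ij}>0$. For $k\ge2$, use the identity

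$$\sin(\theta_{k+1}-\theta_k)\,p_{k-1}+\sin(\theta_k-\theta_{k-1})\,p_{k+1}=\sin(\theta_{k+1}-\theta_{k-1})\,p_k .$$

It shows that the difference before the move has the sign of $-u_{k-1,ij}$. The claim follows from (2).

Adding a constant to all entries of $u_{k+1}$ translates $z^k$ along these lanes and leaves $z^{k-1}$ fixed. Adding one to $u_{k-1}$ translates $z^{k-1}$ along them and leaves $z^k$ fixed. Since $k\le n-1$ and $n\ge4$, one of the indices $k\pm1$ lies in $\{2,\dots,n-1\}$.

Translate that vector so that the midpoint of the pair is the same before and after the move. The two segments then lie strictly on opposite sides of this midpoint. Switch the translation on and off continuously, in a short interval containing no other tie. It changes no ranks. All moves are now separated at all times.

*Step 4: the initial condition.* Let $z(\lambda,t)$, $0\le\lambda\le\bar n$, be the linear interpolation of $z^0(t),\dots,z^{\bar n}(t)$. Let $\mu(t)$ equal $0$ up to $t_0$, rise linearly to $\bar n$ at $t_0+\eta$, and then stay constant. Define

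$$x^k(t)=z\big(\min(k,\mu(t)),t\big).$$

Subsegments of disjoint segments are disjoint. So this is a separated run, and it satisfies 1) and 2).

If $n$ suffices at $\tau$, no crossing after $\tau$ raises the current length above $n$. Hence $z^n=x_F$ from time $\tau+\eta$ on, which gives 3). ∎

**Theorem 1.** *Under Assumption 1, for every regular $\tau>0$,*

$$\kappa(\tau)\ \le\ Q(\tau)\ \le\ \max\{\kappa^+(\tau)+\kappa^-(\tau)+1,\ 4\}, \tag{3}$$

$$2\kappa(\tau)-1\ \le\ Q_{\rm ac}(\tau)\ \le\ \max\{2\kappa(\tau)+2,\ 5\}. \tag{4}$$

*Proof.* *Lower bounds.* Let $T(x^q)\le\tau\le t$ with $t$ regular. By Proposition 1, a chain of $q$ moves spells $\gamma_t$. Perturb its intermediate configurations to be regular. In a separated run, Proposition 2 and (B1) give $\gamma_t\in B[-q,q]$. In an acute run, Proposition 3 gives $\kappa(\tau)\le\lceil q/2\rceil$.

*Upper bound in (3).* As $\tau$ decreases, the pair $(\kappa^+,\kappa^-)$ increases from $(0,0)$. Join its values by a monotone lattice path, extended to $\bar n=\max\{\kappa^+(0)+\kappa^-(0)+1,4\}$ steps. Set $\theta_{k+1}-\theta_k=\delta$ if the $k$-th step raises the first coordinate, and $\pi-\delta$ otherwise.

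For small $\delta$, every $\theta_n$ is close to a multiple of $\pi$, so $p_n(x_F)$ has distinct entries. For $n=\kappa^+(\tau)+\kappa^-(\tau)+1$ we have $\rho_n=\Delta^{\kappa^-(\tau)}$, and hence $\gamma_t\rho_n\in B[0,n-1]$ for regular $t\ge\tau$. Proposition 4 therefore gives a single run with

$$T(x^q)\le\max(\tau,t_0)+\eta\quad\text{whenever}\quad q\ge\max\{\kappa^+(\tau)+\kappa^-(\tau)+1,4\}. \tag{5}$$

Here the run is continued by repeating its last plan. Given a regular $\tau$, choose $0<t_0<\tau$ with no crossing in $[t_0,\tau]$. Apply (5) at the deadline $t_0$ with $\eta=\tau-t_0$.

*Upper bound in (4).* Take $\theta_k=(k-1)\pi/2$ and $\bar n=\max\{2\kappa(0)+1,4\}$. Then $\rho_{2m+1}=\Delta^m$. With the same $t_0$ and $\eta$, Proposition 4 gives $T(x^n)\le\tau$ for $n=\max\{2\kappa(\tau)+1,4\}$. The moves are alternately vertical and horizontal.

Multiply all second coordinates of $x^k$ by a constant $d_k>0$, where $d_0=1$. Let $(a,b)$ and $(a',b')$ be the unscaled differences of a pair before and after the $k$-th move. The scaled move is acute if

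$$aa'+d_{k-1}d_k\,bb'>0 .$$

In a vertical move $a=a'$, and separation gives $bb'>0$ whenever $a=0$. By compactness, the inequality holds at all times if $d_{k-1}d_k$ is small enough. In a horizontal move it holds, symmetrically, if $d_{k-1}d_k$ is large enough. Choose $d_1,\dots,d_n$ in turn.

Two such scalings of the same configuration always form an acute move. We may therefore switch the scalings on during $[0,t_0]$, and off after all plans have ended. For the same reason we may append the unscaled $x^n$ as plan $n+1$. ∎

The lower bound in (4) uses acuteness at a single time. If a separated run is acute only at its sampling times, the bound holds with $\kappa$ computed over the regular sampling times.

**Corollary 1.** *In Theorem 1, suppose $\min(\kappa^+,\kappa^-)=0$ and $\kappa\ge3$. Then $Q\in\{\kappa,\kappa+1\}$, while $Q_{\rm ac}\ge2\kappa-1$.*

For these demonstrations, bisecting hyperplanes need about twice as many iterations as the best hyperplanes.

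When both signs occur, the lower bound in (3) can still be nearly attained. Let two pairs of vehicles each make $k\ge3$ half-turns, in opposite directions. Then $\kappa^+=\kappa^-=k$. If the pairs are far enough apart, their runs from Theorem 1 can be executed side by side, so $Q\le k+1$. We now show that such savings are exceptional.

**Proposition 5.** *There is an absolute constant $C_0\ge1$ such that chains of at most $q$ separated moves between regular configurations spell at most $(C_0^M M!)^{q+1}$ different braids.*

*Proof.* We may assume $q\ge1$, and add trivial moves so that there are exactly $q$. Scale the chain into the interior of a fixed triangle, and perturb its points into general position. Number the vehicles from left to right in $z^0$.

For each move, extend its $M$ segments to a triangulation of the triangle whose interior vertices are the $2M$ endpoints. Record its $4M+1$ faces as counterclockwise triples of labels. Record also the left-to-right order in $z^q$.

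There are $2^{O(M)}$ triangulations of a triangle with $2M$ unlabelled interior vertices [15]. There are at most $3^{6M+3}$ ways to mark the directed segments among the edges, and $M!$ ways to label them. So the number of records is at most $2^{O(Mq)}(M!)^{q+1}$.

Fix a record. Let $S$ be the set of tuples $(z^0,\dots,z^q)$ in which all recorded faces are counterclockwise and the two end orders are as prescribed. A piecewise linear map of a triangulated triangle that fixes the boundary and preserves the orientation of every face is a bijection [16]. Hence every point of $S$ is a chain of separated moves. The braid is therefore constant on each connected component of $S$.

The set $S$ is defined by $m=q(4M+1)+2(M-1)$ strict inequalities of degree at most two, in $d=2M(q+1)$ variables. Here $d\le m\le3d$. By Warren's theorem [17], the set on which $m\ge d$ polynomials of degree at most two in $d$ variables are all nonzero has at most $(8em/d)^d$ components. So $S$ has at most $(24e)^d$ components. Multiplying by the number of records proves the claim. ∎

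**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $a,b\ge0$ be integers with $\ell=a+b\ge1$. For all but a fraction $2^{-M\ell}$ of the braids $\beta\in B[-a,b]$, every demonstration with $\gamma_\tau=\beta$ satisfies*

$$Q(\tau)\ \ge\ \Big(1-\frac{C}{\ln M}\Big)\,\ell-1 .$$

*Proof.* For simple $s$, let $L(s)$ and $R(s)$ be the sets of generators with which $s$ can begin and end. By (B2), a factorization is a normal form exactly when $L(s_{k+1})\subseteq R(s_k)$ for all $k$.

Some value $(L,R)$ is shared by at least $M!/4^M$ simple braids. Their reversed words have the value $(R,L)$. Alternating between these two families gives distinct normal forms, so

$$|B[-a,b]|=|B[0,\ell]|\ge(M!/4^M)^\ell .$$

Put $\epsilon=C/\ln M$. By Proposition 1, a braid that violates the bound is spelled by a chain of $q$ separated moves with $q+1\le(1-\epsilon)\ell$. By Proposition 5 and $M!\ge M^{M/2}$, the fraction of such braids is at most

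$$\big((4C_0)^M (M!)^{-\epsilon}\big)^\ell\le\big(4C_0e^{-C/2}\big)^{M\ell}.$$

Take $C=2\ln(8C_0)$. ∎

Every $\beta\in B[-a,b]$ can be written as a positive word followed by $\Delta^{-a}$, and all suffixes of that word lie in $B[-a,b]$. A demonstration that spells this word has $Q\le\max(\ell+1,4)$ by (3). So for almost all braids the upper bound has the correct leading term as $M,\ell\to\infty$.

## V. Multi-Vehicle Collision Avoidance

We call a demonstration *staggered* if each vehicle makes one trip from its start to its goal, and only one vehicle moves at a time. Staggering is how the experiment in [1] obtains a safe initialization.

### A. Agent Model with a Speed Limit

The plans of Proposition 4 may be fast and may range far. For conservative staggered demonstrations, both defects can be removed.

**Assumption 2.** The demonstration is staggered and stays in the interior of an axis-parallel rectangle $W$ of diameter $D$. Its speeds are at most $v/2$. Consecutive trips are separated by pauses of at least $t_0=2D/v$. The $2M$ starts and goals have distinct first coordinates and distinct second coordinates.

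**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\eta>0$. There is a separated run in $W$, with all speeds at most $v$, such that for every regular $\tau\ge t_0$,*

$$T(x^q)\le\tau+t_0+\eta\quad\text{whenever}\quad q\ge\max\{\kappa^+(\tau)+\kappa^-(\tau)+5,\ 8\}.$$

*Proof.* We execute the run (5) in miniature. Call its plans $\xi^k$, and put

$$T_k=\max\Big\{t_0,\ \max_{l\ge k}T(\xi^l)\Big\}.$$

Let $c(t)$ be the position of the moving vehicle during each trip. During each pause, let it travel straight to the next start. Before the first trip and after the last, keep it constant. Then $|\dot c|\le v/2$.

For small $\epsilon>0$, let $\alpha_k(t)$ fall linearly from $1$ to $\epsilon$ on $[0,t_0]$ and stay there until $T_k$. Let it then rise linearly to $1$ at $T_k+t_0$ and stay there. Put $\alpha_{-1}=\alpha_{-2}=\alpha_0$.

All the following scalings are centered at $c(t)$.

- The plan $x^1$ is $x^0$ scaled horizontally by $\alpha_0$.
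- For $k\ge0$, the plan $x^{k+2}$ is $\xi^k$ scaled by $\alpha_{k-2}$ along one axis and by $\alpha_{k-1}$ along the other. The first axis is horizontal for even $k$ and vertical for odd $k$.

The moves from $x^0$ to $x^1$ and from $x^1$ to $x^2$ are axis-parallel. Two vehicles share a lane only if one of them is the moving vehicle, at $c(t)$. That vehicle stays fixed, and the other does not reach it. So these moves are separated.

From $x^{k+2}$ to $x^{k+3}$, the only change of scale is that $\alpha_k$ replaces $\alpha_{k-2}$. For $t\le T_k$ these agree, so the move is an invertible affine image of a separated move. For $t\ge T_k$ we have $\xi^k=\xi^{k+1}=x_F$, so the move is axis-parallel with distinct lanes.

Each position has the form $c+A(\xi_i-c)$, where $A$ is diagonal with entries in $(0,1]$. Its velocity is

$$(I-A)\dot c+A\dot\xi_i+\dot A(\xi_i-c).$$

For the plan $x^1$, and for $x^{k+2}$ outside $[t_0,T_k]$, the underlying configuration is $x^0(t)$ or $x_F$. Then $\dot\xi_i\in\{0,\dot c\}$, so the first two terms together have norm at most $v/2$. The third has norm at most $D/t_0=v/2$. The position lies in $W$, since each coordinate is a convex combination.

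For $x^{k+2}$ on $[t_0,T_k]$ we have $A=\epsilon I$. There are finitely many distinct plans $\xi^k$, all bounded and Lipschitz. So both constraints hold for small $\epsilon$.

Finally, $T(x^{k+4})\le T_k+t_0$, and (5) gives the claim. ∎

The first plans of this run may end up to $t_0$ later than the demonstration.

### B. Dependence on the Order of Departure

Let vehicle $i$ drive straight from the point with abscissa $2i$ to the point with abscissa $2i+3$ on the parabola $y=-x^2$. Suppose the vehicles leave one at a time in the order $1,\dots,M$. Vehicle $i$ then passes below the goal of vehicle $i-1$ and the start of vehicle $i+1$, where these exist. The demonstration spells

$$\omega_M=\sigma_1\cdot\sigma_1\sigma_2\cdot\sigma_2\sigma_3\cdots\sigma_{M-2}\sigma_{M-1}\cdot\sigma_{M-1}=\sigma_1^2\sigma_2^2\cdots\sigma_{M-1}^2 .$$

No braid relation applies to this word, so by (B1) it is the only positive word for $\omega_M$. A factorization into simple braids must cut each square. Hence

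$$\omega_M\in B[0,M]\setminus B[0,M-1]. \tag{6}$$

For a deadline before the first crossing, $\kappa^+=M$ and $\kappa^-=0$. For $M\ge3$ this gives $Q\in\{M,M+1\}$. Each pair crosses at most twice, so pairwise winding numbers do not reveal the obstruction.

If the same trips are made in the reverse order, there are no crossings and $Q\le4$.

### C. Random Tasks

A copy of $\omega_K$, with $K$ proportional to $M$, is hidden in typical traffic. Let $P_m=R(\cos\frac{m\pi}4,\sin\frac{m\pi}4)$ for some $R>0$.

**Proposition 6.** *In a staggered demonstration, suppose vehicle $o$ stays at the origin from time $t$ on. Suppose vehicles $i_1,\dots,i_K$, $K\ge2$, make their trips after time $t$ and in this order. Suppose $i_l$ drives straight from within $R/10$ of $P_{2l}$ to within $R/10$ of $P_{2l+3}$. Then $Q(t)\ge K/2$.*

*Proof.* Describe $i_1,\dots,i_K$ by polar coordinates $(\phi,\varrho)$ relative to $o$. Follow $\phi\in\mathbb R$ continuously, starting near $l\pi/2$ for vehicle $i_l$. Regard $(\phi,\varrho)$ as Cartesian coordinates in a new plane. Collision-free motions and their homotopies lift to collision-free motions and homotopies there.

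The angle of $i_l$ increases from near $2l\pi/4$ to near $(2l+3)\pi/4$. Among the lifted vehicles, it passes only the goal of $i_{l-1}$ and the start of $i_{l+1}$. It passes both at smaller $\varrho$. Indeed, along the direction midway between $P_{2l}$ and $P_{2l+3}$, its route has coordinate less than $0.49R$, while those two points have coordinate more than $0.82R$. So the lifted demonstration spells $\omega_K$.

Let $T(x^q)\le t$ in a separated run. By Proposition 1, the lift of a chain of $q$ separated moves also spells $\omega_K$. Split each move into two: first $o$ moves, then the others do. This preserves the homotopy class, since the product of the segments is convex and collision-free.

If $q=1$, then $o$ does not move. If $q\ge2$, perturb the intermediate configurations so that their lifts, including those at the splitting points, are regular. Arrange also that no displacement of $o$ is parallel to a difference of two other vehicles.

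Relative to $o$, each half of a move then takes place on disjoint segments that avoid the origin. Their lifts satisfy the hypothesis of Proposition 2. Hence $\omega_K\in B[-2q,2q]$, and (6) gives $K\le2q$. ∎

**Theorem 4.** *Let the starts and goals be independent and uniform in a square. Let the vehicles drive one at a time, in index order, along straight segments at constant speed. Let $\tau$ be the departure time of vehicle $\lfloor M/2\rfloor+1$. There is an absolute constant $c>0$ such that, with probability at least $1-2e^{-cM}$,*

$$cM\le Q(\tau)\le M+2 .$$

*Proof.* Almost surely the demonstration is a plan that satisfies Assumption 1, and $\tau$ is regular. Each trip is a separated move, so $\kappa^\pm(\tau)\le\lceil M/2\rceil$ by Proposition 2. The upper bound follows from (3).

Take the square to be $[-\frac12,\frac12]^2$, and put $R=2/5$ and $p=\pi(R/20)^2$. With probability at least $1-(1-p)^{\lfloor M/2\rfloor}$, one of the first $\lfloor M/2\rfloor$ vehicles has its goal within $R/20$ of the center. Call it $o$.

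Scan the remaining vehicles in order. When $l-1$ have been accepted, accept the current one if it starts within $R/20$ of $P_{2l}$ and ends within $R/20$ of $P_{2l+3}$. The number $K$ of accepted vehicles is binomial with parameters $\lceil M/2\rceil$ and $p^2$. By the Chernoff bound, $K\ge p^2M/4$ with probability at least $1-e^{-p^2M/16}$.

Move the origin to the goal of $o$. Proposition 6 gives $Q(\tau)\ge K/2$; for $K\le1$ this is trivial, since $Q(\tau)\ge1$. The theorem follows with $c=p^2/16$. ∎

We have not tried to optimize $c$. The lower bound involves neither the radius nor the speed of the vehicles, so it cannot be attributed to congestion.

## VI. Conclusion

For planar vehicles, convex separation limits how much of the demonstration's braid one iteration can undo. The resulting lower bound holds for all local controllers and can be computed before learning begins. For small vehicles that follow the coordinator's references, the bound is attained within a factor of two and an additive constant, and the number of iterations is asymptotic to $\kappa^++\kappa^-$ for almost all braids. The example of Section V-B shows that the order of departure alone can change the count from at most four to at least $M$.

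Our upper bounds do not preserve the arrival time of each individual vehicle, as the controllers of [1] do, and they do not cover nonholonomic dynamics. It remains open how many additional iterations these requirements cost.
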